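# Nonsingular Semialgebraic Neural Networks: From flows to cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A Semialgebraic Neural Network (SANN) evaluates a function by integrating $\dot z=M^{-1}b$, where $M$ and $b$ are piecewise polynomials and $M$ may become singular. We determine which semialgebraic functions on a box can be represented without meeting a singular $M$. Lipschitz continuity is necessary but not sufficient: $u(u^4+v^2)^{1/4}$ is a counterexample. The representable functions are exactly the finite compositions of affine maps and semialgebraic functions that are positively homogeneous and $C^1$ away from the origin. Equivalently, they are the functions that stay Lipschitz under repeated zooms and changes of perspective. All of them can be represented with $M=I$. In particular, every bounded $C^1$ semialgebraic function is the exact output, at time one, of an ODE with a continuous piecewise polynomial right-hand side.

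## 1 Introduction

Semialgebraic Neural Networks, introduced by Mis, Lassas and de Hoop (2025), evaluate a function by integrating an ODE $\dot z=M^{-1}b$. The matrix $M$ and the vector $b$ are built from polynomials and ReLU activations, and the velocity is set to zero wherever $M$ is singular. Singular matrices are what allow a SANN to produce jumps and infinite slopes. They are also the only place where the standard guarantees of uniqueness and numerical convergence can fail, so one would like to avoid them whenever the target permits. This raises a question: which semialgebraic functions can a SANN represent without ever meeting a singular matrix?

Grönwall's inequality shows that such a function is Lipschitz. There is a second, less visible restriction. The function
$$F(u,v)=u\,(u^4+v^2)^{1/4}\tag{1}$$
is Lipschitz on $[-1,1]^2$ and analytic away from the origin. Zooming in on $(u,0)$ at scale $u^2$ reveals the profile $F(u,u^2Y)/u^2=(1+Y^2)^{1/4}$, whose tangent lines have unbounded intercepts. We show that a nonsingular flow cannot produce such a profile. Its profiles have bounded intercepts, which means that they stay Lipschitz when a projective map brings infinity into view. The same restriction then applies to the transformed function, and so on.

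These restrictions turn out to be the only ones. A semialgebraic function that satisfies them can be assembled from finitely many integrals of the ReLU of a polynomial, and a SANN with $M=I$ evaluates those integrals one after another.

### 1.1 Related work

**Representation by differential equations.** The representation theorems of Mis et al. (2025) allow singular matrices. In their discussion they propose a variant in which $M=LU$ and the diagonals of $L$ and $U$ are bounded away from zero, and they note that their proofs do not cover it. Theorem 6 determines the semialgebraic functions that this variant represents on a box. Our proofs do not use their theorems.

Neural ODEs and their augmented versions are due to Chen et al. (2018) and Dupont et al. (2019). Universality theorems for ReLU flows (Duan and Cai, 2023) and for polynomial ODEs (Bournez and Pouly, 2017) concern approximation. The exact time-one map of a polynomial ODE is analytic. At the other extreme, Bournez and Gozzi (2024) obtain noncomputable values from discontinuous ODEs. We know of no earlier exact characterization for continuous piecewise polynomial fields.

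**Semialgebraic geometry and switching systems.** Several of our tools have precedents. Halupczok and Yin (2015) study Lipschitz estimates through valued fields. The analysis of one-variable extensions in Lemma 19 follows the method of van den Dries, Macintyre and Marker (1994). Assembling pointwise formulas by compactness is familiar from work on the Pierce–Birkhoff conjecture (Madden, 1989). Uniform switching bounds for piecewise analytic fields go back to Sussmann (1982), and we prove the version we need directly. Inequality (4) adapts the control functions used for differences of convex functions (Hartman, 1959; Veselý and Zajíček, 2007).

### 1.2 Our contribution

**Exact characterization:** In every dimension, we describe the semialgebraic functions represented by nonsingular SANNs, both by generators and by an intrinsic Lipschitz condition (Theorem 6).

**Removal of the matrix inverse:** Each of these functions, and every bounded $C^1$ semialgebraic function on $\mathbb R^m$, is represented with $M=I$ (Corollary 9).

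**A Lipschitz obstruction:** Every SANN that represents (1) meets a singular matrix (Example 10).

## 2 Background

Throughout, $X=[-1,1]^m$, $|\cdot|$ is the maximum norm, and $a_+=\mathrm{ReLU}(a)$. "Homogeneous" means positively homogeneous of degree one.

### 2.1 ISD functions and SANNs

A function is *inf-sup definable* (ISD) if it is a finite maximum of finite minima of polynomials. ISD functions are closed under sums, products, maxima and minima (Henriksen and Isbell, 1962).

A SANN consists of a number $c_{\max}>0$, a square matrix $M$ and a vector $b$. The entries of $M$ and $b$ are ISD functions of $(x,z,s)\in\mathbb R^m\times\mathbb R^{n+k}\times\mathbb R$. The associated ODE is
$$\dot z=\begin{cases}\operatorname{clamp}(M^{-1}b,-c_{\max},c_{\max})&\text{if }\det M\ne0,\\0&\text{otherwise,}\end{cases}\qquad z(0)=0,\tag{2}$$
where clamp truncates each component to the given interval. The SANN *represents* $F$ if the first $n$ components of $z(1)$ equal $F(x)$. We allow any number $k$ of auxiliary variables.

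### 2.2 Real closed fields

All fields below contain $\mathbb R$. An element of an ordered field $R$ is *finite* if its absolute value is bounded by a real number. The finite elements form a valuation ring $\mathcal O_R$ with residue field $\mathbb R$. We write $a\asymp b$ if $a/b$ is a unit of this ring. We use three standard facts.

**(F1)** A first-order statement about ordered fields, with parameters in a real closed field $R$, has the same truth value in every real closed extension of $R$. In particular, semialgebraic functions extend, and identities and inequalities between them persist (Bochnak et al., 1998, Chapter 5).

**(F2)** Every real closed field has a real closed extension that is *maximal*, meaning that it has no proper immediate extension. Let $R$ be maximal and let $x\notin R$ be a finite element of a real closed extension. Then $x$ has a best approximation $\theta\in R$: the difference $x-\theta$ is infinitesimal, and $x-\theta\not\asymp c$ for all $c\in R$ (Kaplansky, 1942; Engler and Prestel, 2005).

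**(F3)** If an ordered field $L$ has divisible value group, its real closure $L'$ is its henselization. Every element of $\mathcal O_{L'}$ therefore has the form $P(r)/Q(r)$, where $r\in\mathcal O_{L'}$, $p(r)=0$, the polynomials $P,Q,p$ lie in $\mathcal O_L[T]$, and $Q(r)$ and $p'(r)$ are units (Engler and Prestel, 2005, Section 4.3; Raynaud, 1970).

## 3 Nonsingular SANNs

**Definition 1** (Nonsingular SANN). A SANN is *nonsingular on $X$* if, for each $x\in X$, equation (2) has a solution on $[0,1]$ along which $M$ is always invertible.

The vector field is Lipschitz near such a solution. The solution is therefore unique and depends continuously on $x$. By compactness, $|\det M|$ is bounded away from zero along all these solutions. Euler's method converges at first order, uniformly on $X$.

### 3.1 Quadrature networks

Our building blocks are the functions
$$\nu_d(a_0,\dots,a_d)=\int_0^1(a_0+a_1s+\dots+a_ds^d)_+\,ds .$$
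Each is Lipschitz and homogeneous. Each is also semialgebraic, being a signed sum of values of a polynomial antiderivative at roots and endpoints.

**Definition 2** (Quadrature network). A *quadrature network* is a map obtained from real linear maps and the $\nu_d$ by finitely many compositions. For a real closed field $R$, an *$R$-network* is a map $x\mapsto f(x,\beta)$, where $f$ is a quadrature network and $\beta$ is a vector with entries in $\mathcal O_R$.

Since $\nu_0=\mathrm{ReLU}$, networks are closed under maxima and minima. A *sector* is a set of the form
$$\{\theta+(\tau,y):\ \tau_0\le\tau\le\tau_1,\ |y|\le\tau\},$$
up to a signed permutation of coordinates. Here $0\le\tau_0\le\tau_1$ and all data are finite, except that $\tau_1=\infty$ is allowed.

**Lemma 3** (Gluing). *Let $F:R^m\to R$ be $N$-Lipschitz, with $N$ real.*

1. *Let $Q$ be a sector or a box with finite vertices. If an $R$-network $f$ satisfies $f\ge F$ on $Q$, then some $R$-network equals $f$ on $Q$ and is at least $F$ everywhere.*
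2. *If $R=\mathbb R$, and $F$ is homogeneous and agrees with an $\mathbb R$-network on each facet of $X$, then $F$ is a quadrature network.*

*Proof.* Clamping the coordinates in turn gives an $R$-network retraction $\pi$ onto $Q$. For the first claim, take $f(\pi x)+N|x-\pi x|$.

For the second, if $F(1,\xi)=f(\xi,\beta)$ on a facet, then $F(\tau,y)=f(y,\tau\beta)$ on the sector $|y|\le\tau$. Apply the first construction to each of these $2m$ sectors and take the minimum. No constant terms occur. ∎

**Proposition 4.** *Every $\mathbb R$-network is represented on $X$ by a SANN with $M=I$.*

*Proof.* Write the network as a list of operations $z_i=\nu_d(\ell_{i,0},\dots,\ell_{i,d})$ for $i=1,\dots,k$, followed by $y=\ell(x,z_1,\dots,z_k)$. Here $\ell$ is affine, and each $\ell_{i,j}$ is affine in $x,z_1,\dots,z_{i-1}$. Put
$$\tau_i=\operatorname{clamp}((k+1)s-i+1,0,1),\qquad\sigma_i=3\tau_i^2-2\tau_i^3 .$$
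Both $\sigma_i$ and $\dot\sigma_i=6(k+1)\tau_i(1-\tau_i)$ are ISD. The ISD system
$$\dot z_i=\dot\sigma_i\Big(\sum_j\ell_{i,j}\,\sigma_i^j\Big)_+,\qquad\dot y=\dot\sigma_{k+1}\,\ell$$
performs one operation in each of $k+1$ consecutive time windows. Choose $c_{\max}$ larger than every speed that occurs for $x\in X$. ∎

### 3.2 Perspective-Lipschitz functions

A function given on a box is extended to the whole space by clamping its arguments. For $F:\mathbb R^m\to\mathbb R$, a center $\theta$, a scale $c>0$ and a range $\rho\ge1$, define the *view*
$$F_{\theta,c,\rho}(\xi,\eta)=\frac\eta c\Big(F\Big(\theta+\frac{c\,\xi}\eta\Big)-F(\theta)\Big),\qquad|\xi|\le1,\quad\frac1\rho\le\eta\le1 .\tag{3}$$
With $x=\theta+c\xi/\eta$, its derivative in $\eta$ is $\big(F(x)+\nabla F(x)(\theta-x)-F(\theta)\big)/c$. A Lipschitz bound on the view thus says that the tangent planes at points within distance $c\rho$ of $\theta$ all pass within $O(c)$ of $(\theta,F(\theta))$.

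**Definition 5** (Perspective-Lipschitz). For an integer $N\ge1$, let $\mathcal P_0(N)$ be the class of $N$-Lipschitz functions. An $N$-Lipschitz function $F$ belongs to $\mathcal P_{j+1}(N)$ if, for every $\theta$, there is a set $\Sigma$ of at most $N$ scales such that
$$c\rho^N\le1\ \text{ and }\ (c,c\rho^N)\cap\Sigma=\emptyset\quad\Longrightarrow\quad F_{\theta,c,\rho}\in\mathcal P_j(N).$$
We call $F$ *perspective-Lipschitz of order $j$* if $F\in\mathcal P_j(N)$ for some $N$.

The class $\mathcal P_j(N)$ grows with $N$ and shrinks with $j$. By induction on $j$, it is preserved by three operations:

- signed permutations of the variables;
- fixing a variable $x_i$, which restricts each view to $\xi_i=0$;
- zooms $F\mapsto(F(\theta+t\,\cdot)-F(\theta))/t$ with $0<t\le1$, whose views at scale $c$ are views of $F$ at scale $tc$.

The views of a semialgebraic family form a semialgebraic family. For semialgebraic $F$, membership in $\mathcal P_j(N)$ is therefore a first-order statement. It makes sense over any real closed field, and (F1) applies to it.

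## 4 Expressivity of nonsingular SANNs

Call a function *conical* if it is semialgebraic, homogeneous, and $C^1$ away from the origin.

**Theorem 6.** *For a semialgebraic function $F:X\to\mathbb R^n$, the following are equivalent.*

- *(a) $F$ is represented by a SANN that is nonsingular on $X$.*
- *(b) $F$ is represented by a SANN with $M=I$.*
- *(c) $F$ agrees on $X$ with an $\mathbb R$-network.*
- *(d) $F$ agrees on $X$ with a finite composition of affine maps and maps with conical components.*
- *(e) The components of $F$ are perspective-Lipschitz of every order.*
- *(f) The components of $F$ are perspective-Lipschitz of order $m(m+1)/2$.*

The proof rests on two propositions. The first is analytic and does not assume that $F$ is semialgebraic.

**Proposition 7.** *If $F:X\to\mathbb R^n$ is represented by a SANN that is nonsingular on $X$, or if $F$ has a Hölder continuous derivative, then (e) holds.*

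The idea is that a flow departs from smoothness only where the argument of a ReLU changes sign. Along any one trajectory, these arguments behave like boundedly many polynomials in time. Their sizes supply the exceptional scales $\Sigma$. The proof is in Appendix A.

**Proposition 8.** *Let $R$ be real closed, and let $F:R^m\to R$ be semialgebraic with $F(0)$ finite. If $F$ is perspective-Lipschitz of order $m(m+1)/2$, then $F$ agrees on $[-1,1]^m$ with an $R$-network.*

Here we remove one variable at a time by moving it into the base field. This works for all but one kind of infinitesimal, and a change of perspective eliminates that kind. The proof is in Appendix B.

*Proof of Theorem 6.* Propositions 4, 7 and 8 give (c) ⇒ (b) ⇒ (a) ⇒ (e) ⇒ (f) ⇒ (c).

A nonzero polynomial has finitely many roots, so dominated convergence shows that $\nu_d$ is $C^1$ away from the origin. Hence (c) ⇒ (d).

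By the Łojasiewicz inequality, a continuous semialgebraic function on a compact set is Hölder (Bochnak et al., 1998, Section 2.6). Propositions 7 and 8 therefore apply to every $C^1$ semialgebraic function on a box. A conical function is Lipschitz and is $C^1$ on each facet of the cube, so it is a quadrature network by Lemma 3. Hence (d) ⇒ (c). ∎

**Corollary 9.** *Every bounded $C^1$ semialgebraic function $F:\mathbb R^m\to\mathbb R^n$ is represented on all of $\mathbb R^m$ by a SANN with $M=I$ whose clamp is never active.*

*Proof.* The derivative of $F$ is continuous and semialgebraic, so it grows at most polynomially. For a large integer $q$, the function $G(\xi,w)=w^qF(\xi/w)$, extended by zero at $w=0$, is therefore $C^1$. It agrees with an $\mathbb R$-network on $[-1,1]^{m+1}$. With $r=\sum x_i^2$ and $w=1/(1+r)$, we have $F(x)=(1+r)^qG(wx,w)$.

The equation $d\zeta/d\sigma=(1-r\zeta)^2$, $\zeta(0)=0$, has the solution $\sigma/(1+r\sigma)$. An additional first time window thus computes $w$. Continue as in Proposition 4 with input $(wx,w)$, and multiply the last velocity by $(1+r)^q$. In that window the velocity is $\dot\sigma F(x)$, so all speeds are bounded independently of $x$. ∎

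## 5 Examples

**Example 10** (A Lipschitz function that needs a singular matrix). For the function (1), we have $|\partial_uF|\le2(u^4+v^2)^{1/4}$ and $|\partial_vF|\le1/2$. So $F$ is Lipschitz on $[-1,1]^2$.

Suppose that $F\in\mathcal P_1(N)$. Take $Y_0\ge2$, put $Y_{i+1}=Y_i^{2N+1}$, and choose $u>0$ with $u^2Y_{N+1}\le1$. At $\theta=(u,0)$, one of the $N+1$ intervals $(u^2Y_i,u^2Y_{i+1})$, $0\le i\le N$, misses $\Sigma$. For $Y=Y_i$, $c=u^2Y$ and $\rho=Y^2$, the function
$$\phi(\eta)=F_{\theta,c,\rho}((0,1),\eta)=\frac\eta Y\Big(\big(1+Y^2/\eta^2\big)^{1/4}-1\Big)$$
must then be $N$-Lipschitz on $[Y^{-2},1]$. But $\sqrt{\eta/Y}-\eta/Y\le\phi(\eta)\le\sqrt{\eta/Y}$, so
$$\frac{\phi(4Y^{-2})-\phi(Y^{-2})}{3Y^{-2}}\ge\frac{\sqrt Y-4/Y}3 .$$
This exceeds $N$ when $Y_0$ is large. By Theorem 6, no nonsingular SANN of any size represents $F$. In contrast, $uF$ is $C^1$ and is represented with $M=I$.

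**Example 11** (Symmetric eigenvalues). The ordered eigenvalues of a real symmetric matrix are quadrature networks in its entries. To see this, use induction on the size, and subtract a multiple of the identity to make the trace zero.

A nonzero traceless matrix has at least two distinct eigenvalues. Near it, spectral projection and Gram–Schmidt give a smooth semialgebraic reduction to two smaller symmetric blocks with separated spectra. The eigenvalues are therefore $\mathbb R$-networks on a small box around that matrix. They are also Lipschitz and homogeneous. In the space of traceless matrices, cover each facet of the unit cube by finitely many such boxes. The minimum of the networks from Lemma 3(1) gives an eigenvalue on the whole facet, and Lemma 3(2) finishes the argument.

## 6 Discussion and future work

For semialgebraic targets on a box, Theorem 6 shows that inverting a nonsingular matrix adds no expressive power. It may still reduce the size of the network. Our construction uses compactness and gives no size bound, and it spends one auxiliary variable on each integral. We do not know whether the number of auxiliary variables can be bounded in terms of $m$ and $n$.

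We have also not determined the least order that suffices in condition (f), or the analogue of that condition on unbounded domains.

## 7 Conclusion

The semialgebraic functions represented by nonsingular SANNs are those generated by affine maps and conical functions. This class contains every $C^1$ semialgebraic function and is strictly smaller than the Lipschitz class. Each of its members is computed exactly by finitely many ReLU integrals.

## Appendix A: Nonsingular flows are perspective-Lipschitz

We introduce a property that is inherited by views, and then verify it for flows.

### A.1 Controlled functions

For points $x,x'$ and weights $\lambda,\lambda'\ge0$ with $\lambda+\lambda'=1$, write
$$J\phi=\lambda\phi(x)+\lambda'\phi(x')-\phi(\lambda x+\lambda'x').$$
Put $\kappa(a,b)=|a|+|b|-|a+b|$. This function is homogeneous, satisfies $0\le\kappa(a,b)\le2|a|$, and vanishes unless $ab<0$.

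**Definition 12** (Controlled function). A continuous $\gamma:[0,1]\to\mathbb R$ is *$N$-tame* if $[0,1]$ can be cut into at most $N$ intervals, on each of which $|\gamma|$ is monotone and
$$\sup_{I'}|\gamma|\ge N^{-1}\big(|I'|/|I|\big)^N\sup_I|\gamma|\quad\text{for all subintervals }I'\subset I .$$
Let $0<\alpha\le1$. A function $F$ on a convex set is *$(N,\alpha)$-controlled* if there are at most $N$ continuous functions $g_a(x,s)$, $s\in[0,1]$, with the following properties. Each $g_a(x,\cdot)$ is $N$-tame. Each of the functions $\phi=F$ and $\phi=g_a(\cdot,s)$ is $N$-Lipschitz and satisfies
$$|J\phi|\le N\Big(\lambda\lambda'|x-x'|^{1+\alpha}+\sum_a\int_0^1\kappa\big(\lambda g_a(x,s),\lambda'g_a(x',s)\big)\,ds\Big).\tag{4}$$

Tameness is preserved by scalar multiplication. It is also preserved by *stretching*, that is, restricting to a subinterval and mapping that subinterval affinely onto $[0,1]$.

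**Lemma 13** (Clamping). *If $F$ is $(N,\alpha)$-controlled on a box in $\mathbb R^m$, its extension is $(N+2m,\alpha)$-controlled on $\mathbb R^m$.*

*Proof.* Let $\pi$ be the retraction onto the box $\prod[l_i,u_i]$, so that $\pi_i(x)=\frac12(|x_i-l_i|-|x_i-u_i|+l_i+u_i)$. Use the functions $g_a(\pi x,s)$, $x_i-l_i$ and $x_i-u_i$. The quantity $J(\phi\circ\pi)$ differs from $J\phi$ at $(\pi x,\pi x')$ by at most $N|J\pi|$, and $|J\pi|$ is bounded by the new terms in (4). ∎

**Lemma 14** (Views). *Given $N,\alpha,m$, there is $N'$ with the following property. If $F$ is $(N,\alpha)$-controlled on $\mathbb R^m$ and $\theta\in\mathbb R^m$, there is a set $\Sigma$ of at most $N'$ scales such that $F_{\theta,c,\rho}$ is $(N',\alpha)$-controlled whenever $c\rho^{N'}\le1$ and $(c,c\rho^{N'})\cap\Sigma=\emptyset$.*

*Proof.* Assume $F(\theta)=0$. Cut each $g_a$ in time as in the definition of tameness for $g_a(\theta,\cdot)$, and stretch the pieces. This can only increase the right side of (4). We now have at most $N^2$ functions, and no $g_a(\theta,\cdot)$ needs a further cut.

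Let $\Sigma$ consist of the numbers $\mu_a=\sup_s|g_a(\theta,s)|$. Take $N'\ge\max(N+1,4/\alpha)$; the constants below do not depend on $N'$. Then $c^\alpha\rho^4\le1$. Call $a$ *near* if $\mu_a\le c$. Otherwise call it *far*, in which case $\mu_a\ge c\rho^{N'}$.

*Far indices.* The view involves only points with $|x-\theta|\le c\rho$. On that ball, $g_a(\cdot,s)$ has constant sign unless $s$ lies in the interval
$$I_a=\{s:|g_a(\theta,s)|\le Nc\rho\}.$$
For far $a$, tameness gives $|I_a|^N\le N^2\rho^{1-N'}$, and hence $|I_a|\le3/\rho$.

*Inequality (4).* For $y=(\xi,\eta)$ in the box of (3), put $x(y)=\theta+c\xi/\eta$ and $\phi^*(y)=\eta\,\phi(x(y))/c$. Then $F^*$ is the view. Given $y,y'$, let $\bar\eta=\lambda\eta+\lambda'\eta'$. The quantity $J\phi^*$ equals $\bar\eta/c$ times $J\phi$, evaluated at $x(y),x(y')$ with weights $\lambda\eta/\bar\eta$ and $\lambda'\eta'/\bar\eta$.

By homogeneity of $\kappa$, the integrals in (4) turn into the corresponding integrals for the $g_a^*$. Since $\eta\eta'\le\bar\eta$ and $|x(y)-x(y')|\le2c\rho^2|y-y'|$, the first term becomes at most $4c^\alpha\rho^4\lambda\lambda'|y-y'|^{1+\alpha}$. So the starred functions satisfy (4) with constant $4N$.

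For far $a$, replace $g_a^*$ by $g_a^*/\rho$ stretched from $I_a$, and discard it if $|I_a|=0$. Because $\rho|I_a|\le3$, inequality (4) still holds, with constant $12N$. All the resulting functions are $N$-tame in $s$.

*Lipschitz bounds.* Almost everywhere,
$$\partial_\xi\phi^*=\nabla\phi(x),\qquad c\,\partial_\eta\phi^*=\phi(x)+\nabla\phi(x)(\theta-x).$$
For far $a$ and $s\in I_a$, this gives $|\partial_\eta g_a^*|\le3N\rho$, which suffices after division by $\rho$.

For $\phi=F$, or $\phi=g_a(\cdot,s)$ with $a$ near, we have $|\phi(\theta)|\le c$. Apply (4) to the points $\theta$ and $x$, with weight $\lambda$ on $\theta$. Dividing by $\lambda$ and letting $\lambda\to0$ gives
$$|\phi(\theta)-c\,\partial_\eta\phi^*|\le N\Big((c\rho)^{1+\alpha}+2\sum_a\int_{I_a}|g_a(\theta,s)|\,ds\Big).$$
The first term and each near integral are at most $c$. Each far integral is at most $3Nc$. Hence $\partial_\eta\phi^*$ is bounded in terms of $N$. Apply Lemma 13 and take $N'$ large enough. ∎

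### A.2 Switching along trajectories

**Lemma 15** (Sign changes). *Let $G_0,\dots,G_r$ be $C^1$ maps from an interval of length at most $C$ to $\mathbb R^q$, with*
$$|\dot G_i-G_{i+1}|\le C|G_0|\quad(i<r),\qquad|\dot G_r|\le C\sum_i|G_i|.$$
*Then either $G_0\equiv0$, or the interval can be cut into pieces such that, on the interior of each piece, some component of $G_0$ has no zero. The number of pieces is bounded in terms of $C,r,q$.*

*Proof.* We use Euclidean norms in this proof. Put $H_i=(G_0,\dots,G_i)$. Since $|\dot H_r|=O(|H_r|)$, either $H_r\equiv0$, or $H_r$ never vanishes and its direction $H_r/|H_r|$ is uniformly Lipschitz. In the second case we prove the following by descending induction on $i$: for every $\delta>0$, boundedly many cuts suffice to make $H_i$ nonzero inside each piece, with direction within $\delta$ of a fixed unit vector. The case $i=0$, with $\delta$ small, is the lemma.

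Consider such a piece for $H_i$, with $\delta$ small and unit vector $(v',v_i)$, where $v_i$ is the last block. If $|v'|\ge\sqrt\delta$, then $H_{i-1}$ is nonzero and its direction is within $2\sqrt\delta$ of $v'/|v'|$.

Otherwise $|H_{i-1}|\le2\sqrt\delta\,|H_i|$. It follows that $\dot H_{i-1}=|H_i|\,(e+O(\sqrt\delta))$ for the unit vector $e=(0,\dots,0,v_i/|v_i|)$. Thus $\tau=e\cdot H_{i-1}$ is strictly increasing, and $H_{i-1}=\tau e+\psi(\tau)$, where $\psi\perp e$ is $O(\sqrt\delta)$-Lipschitz. Extend $\psi$ to $\mathbb R$ by constants. Then $H_{i-1}$ equals $\tau e+\psi(0)$ up to relative error $O(\sqrt\delta)$. On each side of $\tau=0$, the direction of a point on this straight line turns monotonically through at most a right angle. After $O(\delta^{-1/2})$ further cuts, the direction of $H_{i-1}$ is constant up to $O(\sqrt\delta)$. Since $\delta$ is arbitrary, the induction is complete. ∎

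An ISD vector field can be written as $W=\Theta\circ p$, where $p$ is a polynomial map and each component of $\Theta$ is a maximum of minima of coordinates. Let $\ell_a$ run through the differences of two distinct coordinates. The map $\Theta$ is continuous, and it is linear on each chamber cut out by the hyperplanes $\ell_a=0$. Across such a hyperplane, its linear pieces differ by a constant vector times $\ell_a$. This has two consequences.

**(P1)** For large $C$, the functions $C\sum_a|\ell_a|\pm\Theta_i$ are convex. Indeed, their slopes only jump upward along generic lines.

**(P2)** Suppose that prescribing strict signs for some of the $\ell_a$ defines a nonempty cone, and call the other indices *free*. Then there is a linear $\Theta_0$ with $|\Theta-\Theta_0|\le C\sum_{a\text{ free}}|\ell_a|$ on the cone. Indeed, a generic segment in the cone crosses only free hyperplanes.

**Lemma 16** (Tameness). *For trajectories $w(\tau)$ of $W$ that have bounded duration and lie in a fixed compact set, the functions $\ell_a(p(w(\tau)))$, stretched to $[0,1]$, are $N$-tame with a common $N$.*

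*Proof.* We first cut a trajectory into boundedly many arcs, each of which is an integral curve of one of finitely many polynomial fields.

Suppose that, inside some arc, a given subset of the $\ell_a\circ p$ have constant nonzero signs. Initially the subset is empty. Let $g$ be the vector of the remaining $\ell_a\circ p$. Let $W_0=\Theta_0\circ p$ be given by (P2), and let $D$ denote differentiation along $W_0$. By Hilbert's basis theorem, there is an $r$ such that the components of $D^{r+1}g$ lie in the ideal generated by those of $g,\dots,D^rg$. Since $|W-W_0|=O(|g|)$ on the arc, the maps $G_i=(D^ig)\circ w$ satisfy the hypotheses of Lemma 15.

If $g$ is empty or vanishes on the arc, then $W=W_0$ there. Otherwise, boundedly many cuts fix one more sign on each piece, and we repeat. Only finitely many pairs $(W_0,g)$ occur, so all bounds are uniform.

On an arc of a polynomial field, the same ideal argument shows that $\gamma=\ell_a\circ p\circ w$ satisfies
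$$|\gamma^{(r+1)}|\le C\sum_{i\le r}|\gamma^{(i)}|$$
for suitable $r$ and $C$, and so does $\dot\gamma$. By Lemma 15, boundedly many further cuts make $|\gamma|$ monotone.

Let $I$ be a subinterval of length $h\le1$, let $\tau_0\in I$, and put $S_h=\sum_{i\le r}h^i|\gamma^{(i)}(\tau_0)|$. The Taylor polynomial of degree $r$ at $\tau_0$ has supremum norm comparable to $S_h$ on $I$. By Grönwall's inequality, the remainder is $O(hS_h)$. After cutting into sufficiently short pieces, $\sup_I|\gamma|$ is therefore comparable to $S_h$. For $I'\subset I$ of length $h'$, take $\tau_0\in I'$ and use $S_{h'}\ge(h'/h)^rS_h$. ∎

### A.3 Proof of Proposition 7

By Lemma 14 and induction on $j$, every $(N,\alpha)$-controlled function on $\mathbb R^m$ lies in $\mathcal P_j(N_j)$, where $N_j$ depends only on $N,\alpha,m,j$. By Lemma 13, it suffices to show that the components of $F$ are controlled on $X$. If the derivative of $F$ is $\alpha$-Hölder, then (4) holds with no $g_a$ at all.

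Now consider a nonsingular SANN. Put $w=(x,z,s)$, $\Delta=(\det M)^2$, and
$$W=\big(0,\ \operatorname{clamp}(\det M\cdot\operatorname{adj}(M)\,b,\,-c_{\max}\Delta,\,c_{\max}\Delta),\ \Delta\big).$$
This is an ISD field, so $W=\Theta\circ p$ as above. The trajectories $w_x(s)$, $x\in X$, lie in a compact set, and $\Delta\ge\Delta_0>0$ along them. They satisfy
$$\dot w=\Phi(\Theta(p(w))),$$
where $\Phi$ divides a vector by its last coordinate. Grönwall's inequality gives $|w_x(s)-w_{x'}(s)|\le C|x-x'|$.

Define $g_a(x,s)=\ell_a(p(w_x(s)))$. The time change $d\tau=ds/\Delta$ turns $w_x$ into a trajectory of $W$. This change is uniformly bi-Lipschitz, so it affects tameness only through the constant. By Lemma 16, the $g_a(x,\cdot)$ are uniformly tame.

It remains to prove (4). Let $\Psi$ be a $C^2$ map on a compact convex set, and let $\phi$ be a Lipschitz map into that set. Taylor's formula gives
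$$|J(\Psi\circ\phi)|\le C\big(|J\phi|+\lambda\lambda'|x-x'|^2\big).$$
This applies to $p$, and to $\Phi$ where the last coordinate is at least $\Delta_0$. For $\Theta$, property (P1) gives
$$|J(\Theta\circ\phi)|\le C\Big(|J\phi|+\sum_a\kappa\big(\lambda\ell_a(\phi(x)),\lambda'\ell_a(\phi(x'))\big)\Big).$$
Let $e(s)$ be $J$ applied to $x\mapsto w_x(s)$. Then $e(0)=0$, and combining these estimates gives
$$|\dot e|\le C\Big(|e|+\lambda\lambda'|x-x'|^2+\sum_a\kappa\big(\lambda g_a(x,s),\lambda'g_a(x',s)\big)\Big).$$
By Grönwall's inequality, $\sup_s|e(s)|$ is bounded by the right side of (4), with $\alpha=1$ and $N$ large. The components of $F$ and the $g_a(\cdot,s)$ are polynomials in the state, so they satisfy (4) as well. ∎

## Appendix B: Constructing quadrature networks

### B.1 Algebra by integration

**Lemma 17.** *Let $K$ be real closed, and let $B\subset\mathcal O_K$ be a real vector space that contains $1$ and is closed under every $\nu_d$. Then:*

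1. *$B$ is a ring, and it contains the inverse of each of its elements that is a unit of $\mathcal O_K$.*
2. *If $u\in B$, $u\ge0$, and $q\ge1$ is rational, then $u^q\in B$.*
3. *If $r\in\mathcal O_K$ is a root of $p\in B[T]$ and $p'(r)$ is a unit, then $r\in B$.*

*Proof.* After an affine substitution, the hypothesis says that $\int_a^bP_+\in B$ for all $P\in B[T]$ and real $a<b$. For a sufficiently large real $C$,
$$\int_{-C}^C(u-s)_+\,ds=\frac{(u+C)^2}2,\qquad\int_0^C(1-us)_+\,ds=\frac1{2u},\tag{5}$$
$$\int_0^C(u-s^i)_+\,s^{j-1}\,ds=\frac{i}{j(i+j)}\,u^{1+j/i}.$$
The second formula is for positive units, and the third is for $u\ge0$ and integers $i,j\ge1$. All three hold over $K$ by (F1). Together with polarization, they prove claims 1 and 2.

For claim 3, we may assume $p'(r)<0$. Choose reals $a<r<b$ with $p'<0$ on $[a,b]$. For $h\in B[T]$, choose a real $C>0$ with $h+C>0$ on $[a,b]$. Then
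$$\int_a^rp\,h=\int_a^b\big(p\,(h+C)\big)_+-C\int_a^bp_+\ \in B.$$
Hence $Q(r)\in B$ whenever $Q\in B[T]$ and $Q'\in p\,B[T]$. For $w\in\{1,T\}$, put $h=2p''w+p'w'$ and $Q=(p')^2w-ph$. Then $Q'=-ph'$, so $p'(r)^2w(r)\in B$. Dividing the two resulting elements gives $r\in B$. ∎

The first identity in (5) also shows that multiplication is an $\mathbb R$-network on each box with real vertices.

### B.2 Functions of one variable

Let $R\subset K$ be real closed fields.

**Definition 18** (High element). An element $t\in K$ is *high* if $t=cY$, where $0<c\in R$, $Y>2$, and $[Y,Y^2]$ contains no element of $R$.

Informally, a high element lies just above the scale $c$. Taking repeated square roots shows that $[Y,Y^i]\cap R=\emptyset$ for every $i$. Since $[Y,2Y]\cap R=\emptyset$, a high element satisfies $t\not\asymp a$ for all $a\in R$.

A positive multiple of a high element by an element of $R$ is high. The product of two high elements is also high: if $Y_1\ge Y_2$, then $[Y_1Y_2,(Y_1Y_2)^2]\subset[Y_1,Y_1^4]$. In particular, $t$ and $1/t$ cannot both be high.

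**Lemma 19.** *Let $t>0$ be infinitesimal and not high, with $t\not\asymp c$ for all $c\in R$. Let $R'$ be the real closure of $R(t)$ in $K$. For every $\beta\in\mathcal O_{R'}$, there is an $R$-network $h$ of one variable with $h(t)=t\beta$.*

*Proof.* Let $A\subset\mathcal O_{R'}$ be the set of values at $t$ of $R$-networks. For positive $a\in A$, put
$$B_a=\{u\in\mathcal O_{R'}:au\in A\}.$$
Since $\nu_d$ is homogeneous, Lemma 17 applies to each $B_a$. We must show that $B_t=\mathcal O_{R'}$. The ring $A=B_1$ contains $t$ and $\mathcal O_R$, so $\mathcal O_R\subset B_t$.

Let $q>0$ be rational and $c\in R$. If $t<c\le1$, then $t/c\in B_c$. Hence $t(t/c)^q=c(t/c)^{1+q}\in A$, that is, $(t/c)^q\in B_t$. The same holds for $c>1$, by multiplying $t^q$ by $c^{-q}\in\mathcal O_R$.

If $0<c<t$, then $c/t\in B_t$, and so $(c/t)^q\in B_t$ for $q\ge1$. To reach smaller exponents, put $Y=t/c$, which is infinite. As $t$ is not high, there is $u\in R\cap[Y,Y^2]$. Then $c\sqrt u<t<cu$, and
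$$\Big(\frac ct\Big)^q=\Big(\frac{c\sqrt u}t\Big)^{2q}\Big(\frac t{cu}\Big)^q.$$
The last factor lies in $B_t$, and the exponent of the other has doubled. Finitely many repetitions show that $(c/t)^q\in B_t$ for every rational $q>0$.

Thus $B_t$ contains every finite monomial $at^q$ with $a\in R$ and $q\in\mathbb Q$. Nonzero monomials with different exponents have different valuations. So every nonzero element of $L=R(t^q:q\in\mathbb Q)$ is a monomial times $(1+\varepsilon)/(1+\varepsilon')$, where $\varepsilon$ and $\varepsilon'$ are finite sums of infinitesimal monomials. It follows that $\mathcal O_L\subset B_t$ and that $L$ has divisible value group. Now (F3) and Lemma 17 give $\mathcal O_{R'}\subset B_t$. ∎

### B.3 Proof of Proposition 8

We use induction on $m$, for all real closed fields simultaneously. The case $m=0$ is trivial.

We may assume that $R$ is maximal. Indeed, the hypothesis passes to a maximal extension by (F1) and (F2). For a fixed quadrature network $f$ and a real $C$, the existence of $\beta$ with $|\beta|\le C$ and $F=f(\cdot,\beta)$ on the cube passes back by (F1).

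Let $x$ be a point with finite coordinates in a real closed extension $K$ of $R$. Say that $x$ is *covered* for $F$ if some $R$-network $f$ satisfies $f\ge F$ on $R^m$ and $f(x)=F(x)$.

It suffices to show that every such point is covered. To see this, consider the subsets $\{f>F\}$ of the cube, as $f$ runs through the $R$-networks with $f\ge F$. If they had the finite intersection property, an ultrapower of $R$ would contain a point that is not covered. So finitely many of them have empty intersection, and $F$ is the minimum of the corresponding networks on the cube.

Call a coordinate $x_i$ *settled* if $x_i\in R$, or if $1/|x_i-\theta_i|$ is high for some $\theta_i\in R$. The case $j=m$ of the following claim completes the proof.

**Claim.** *Let $F:R^m\to R$ be semialgebraic, with $F(0)$ finite and $F\in\mathcal P_{m(m-1)/2+j}(N)$. Then every finite point $x$ with at most $j$ unsettled coordinates is covered.*

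We use induction on $j$. If $x\in R^m$, take the network $F(x)+N|\cdot-x|$. Otherwise choose $\theta\in R^m$ coordinate by coordinate. Take $\theta_i=x_i$ when $x_i\in R$, take the $\theta_i$ from the definition for the other settled coordinates, and use (F2) for the rest. Every nonzero $x_i-\theta_i$ then has a valuation not attained in $R$. It is also infinitesimal, since $x_i$ is infinitesimally close to a real number.

After a signed permutation of coordinates,
$$x=\theta+(t,y_0),\qquad t>0,\quad|y_0|\le t .$$

**Case 1: $t$ is not high.** Let $R'$ be the real closure of $R(t)$. Over $R'$, the function
$$G(\xi)=\frac{F(\theta+t(1,\xi))-F(\theta)}t$$
comes from $F$ by a zoom and by fixing one variable. It therefore lies in $\mathcal P_{m(m-1)/2}(N)$, and $|G(0)|\le N$. By the induction on $m$, we have $G=f(\cdot,\beta)$ on $[-1,1]^{m-1}$, for a quadrature network $f$ and a vector $\beta$ over $\mathcal O_{R'}$.

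Lemma 19 gives a vector $h$ of $R$-networks with $h(t)=t\beta$. By homogeneity of $f$, the statement
$$F(\theta+(\tau,y))=F(\theta)+f(y,h(\tau))\quad\text{for all }|y|\le\tau\tag{6}$$
holds for $\tau=t$. This statement is semialgebraic in $\tau$, with parameters in $R$, and $t\notin R$. So it holds on an interval with endpoints $0\le\tau_0<t<\tau_1\le1$ in $R$. By continuity, it holds at the endpoints too. Thus $F$ agrees with an $R$-network on a sector containing $x$, and Lemma 3 shows that $x$ is covered.

**Case 2: $t$ is high.** Then $1/t$ is not high, so by our choice of $\theta$ the first coordinate of $x$ is unsettled. In particular, $j\ge1$.

Write $t=c_0Y$ as in Definition 18, and let $\Sigma\subset R$ be the set of exceptional scales at $\theta$. Let $c$ be the largest of $c_0$ and the elements of $\Sigma$ below $t$. Let $c^+$ be the smallest of $1$ and the elements of $\Sigma$ above $t$. Put $\rho=(c^+/c)^{1/N}$. The pair $(c,\rho)$ satisfies the condition in Definition 5.

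The element $c^+/c_0\in R$ exceeds $Y$, so it exceeds $Y^{N+1}$. Also $1\le c/c_0<Y$. Hence $\rho>Y\ge t/c$, and $c<t<c\rho\le1$.

Now consider the function and the point
$$F^*(\eta,\xi)=F_{\theta,c,\rho}((1,\xi),\eta),\qquad x^*=(c/t,\ y_0/t).$$
The function $F^*$ is semialgebraic over $R$ and has $m$ variables. It is bounded by $N$ and lies in $\mathcal P_{m(m-1)/2+j-1}(N)$.

The first coordinate of $x^*$ is settled, because $t/c$ is high. If $x_i$ was settled, then so is $(x_i-\theta_i)/t$: either it is zero, or the reciprocal of its absolute value is a product of two high elements. So $x^*$ has at most $j-1$ unsettled coordinates. By the induction on $j$, there is an $R$-network $f(\cdot,\beta)\ge F^*$ with equality at $x^*$.

On the sector $c\le\tau\le c\rho$, $|y|\le\tau$, we obtain
$$F(\theta+(\tau,y))=F(\theta)+\tau F^*(c/\tau,\,y/\tau)\le F(\theta)+f(c,y,\tau\beta),$$
with equality at $x$. By (5), the products $\tau\beta$ are $R$-networks for $0\le\tau\le1$. The right side is therefore an $R$-network on the sector, and Lemma 3 shows that $x$ is covered. ∎
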